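# The Cost of a Few Secret Coefficients in Locally Private Resource Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ parties that draw on $m$ common capacities, plan with linear programs, and coordinate without a trusted aggregator. Known locally differentially private methods treat each party's entire program as secret, and their guarantees become empty once $m$ is comparable with $K$. We ask what privacy costs when each program is public except for $d$ numbers. Suppose that the capacities are proportional to $K$ and may be exceeded with probability at most $\beta\le1/\max\{K,m\}$. We show that, with many resources, the minimax loss of utility per party is
$$\Theta\Big(\big(\log(1/\beta)/(K\epsilon^2)\big)^{2/(d+4)}\Big)$$
for every fixed $d$. The rate does not otherwise depend on the number of resources or on the size of the programs. It is the same whether the secret coefficients lie in the objective, the right-hand side or either technology matrix. A secret that moves many coefficients of the private constraint matrix at once can count twice in the exponent, and never counts more. The upper bound rests on an approximation theorem for parametric linear programs. The lower bound comes from a production planning example and allows unlimited interaction. With a trusted aggregator, the exponent $1/2$ is attainable up to logarithmic factors for every $d$.

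## 1 Introduction

Carriers that pool vehicles, airlines that sell seats on a joint network, and manufacturers that use common plants all have to divide capacity among themselves. The shared resources are numerous, since every leg or machine in every period has its own constraint. A good division depends on the partners' data, which they may not wish to give to one another or to a planner.

Karaca et al. (2021) model this situation as a linear program and solve it by dual decomposition under local differential privacy (LDP). A party's dataset consists of four arrays: its utility vector, two technology matrices and a right-hand side. All four are protected in full, so noise is added to the party's claim on every resource.

Often, however, most of a firm's program is known to its partners. Timetables and bills of materials may be common knowledge, while a profit margin, a demand forecast or a machine's yield is not. It is not obvious that this helps. A linear program has an unstable optimal solution, and a small change in one coefficient can change the consumption of all resources. This leads to our question: how much utility is lost when only a few numbers are secret, and does it matter in which of the four arrays they lie?

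### 1.1 Contributions

We let each party's four arrays be public affine functions of a secret vector in $[0,1]^d$. To this dependence we attach an integer $D$ between $d$ and $2d$. It equals $d$ whenever the secrets are individual coefficients.

We first prove that, at any resource prices, a party has a public *menu* of $O(\gamma^{-D/2})$ plans whose convex hull contains a feasible $\gamma$-optimal plan for every value of its secret. For $D=d$, this is the square root of the number obtained by rounding the secret to a grid. The result holds even when the optimal value is neither convex nor concave in the secret.

We then let each party report on its menu instead of on the resources. With $\kappa=\log(1/\beta)/(K\epsilon^2)$, the resulting $\epsilon$-LDP algorithm loses $O(\kappa^{2/(D+4)})$ per party. We prove a matching lower bound for all $(\epsilon,\delta)$-LDP protocols with $\delta\le1/K$, and for every placement of the secrets among the four arrays. The lower bound applies as soon as $m$ reaches the order at which the familiar rate $\sqrt{m\kappa}$ meets ours. To our knowledge, neither the menu theorem nor these exponents have appeared before.

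### 1.2 Review of Related Literature

Hsu et al. (2014) classify linear programs by which coefficients are private. They assume a trusted curator and a public solution. For resource allocation with a trusted aggregator, Hsu et al. (2016), Huang and Zhu (2018) and Chen and Chua (2024) develop private dual methods.

Three methods are closer to our setting. Karaca et al. (2021) bound the dual gap of their local algorithm, with a privacy term proportional to $\|c\|_2\sqrt{mK}$, where $c$ is the capacity vector. Huang and Zhu (2018) privatize the one-pass, random-order method of Agrawal and Devanur (2015). In our scaling, they lose $\tilde O(\sqrt{m/K}/\epsilon)$ per party. Yang et al. (2026) give a local mirror descent method that is feasible with high probability. Its noise is proportional to the Euclidean norm of a consumption vector, which can be $\sqrt m$. None of these bounds is informative in the worst case when $m\ge K\epsilon^2$. We borrow the one-pass structure of Huang and Zhu.

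Partly public records are studied in learning theory. Ghazi et al. (2024) obtain dimension-free bounds for convex optimization with a trusted curator, building on Hardt and Rothblum (2010). Chua et al. (2026) give tight bounds when only a label is locally private. Our secrets are continuous, change the feasible regions, and are coupled through hard capacities. Our one-bit report is of the kind used by Bassily and Smith (2015) and Duchi et al. (2018). Our lower bound uses an orthogonality argument in the spirit of Acharya et al. (2020), together with the product structure of interactive transcripts (see Joseph et al., 2019).

The exponent $d/2$ is classical in the approximation of convex bodies (Dudley, 1974; Bronshtein and Ivanov, 1975), and this covers menus when only the objective is secret. Giesen et al. (2012) obtain it for one-parameter solution paths. Filippi (2004) and Helfrich et al. (2022) approximate programs with parameters in the right-hand side and in the objective, respectively. To treat all four arrays together, we adapt the parametrization of monotone maps due to Minty (1962).

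## 2 Methodology

Party $k$ holds a secret $\theta_k\in[0,1]^d$ and chooses a plan $x_k$. The joint problem is
$$
\begin{aligned}
Z=\text{maximize}\quad&\sum_{k=1}^K u_k(\theta_k)^\top x_k\\
\text{subject to}\quad&\sum_{k=1}^K A_k(\theta_k)x_k\le c,\\
&B_k(\theta_k)x_k\le b_k(\theta_k),\quad x_k\in X_k,\quad k=1,\dots,K.
\end{aligned}\tag{1}
$$
Here $c\in\mathbb R^m$. The set $X_k$ is a bounded polytope in the nonnegative orthant that contains $0$. It collects the constraints that involve no secret.

**Definition 1 (Template).** The template of party $k$ consists of $X_k$ and the affine maps $u_k,A_k,B_k,b_k$. Templates are public and may differ between parties.

We work in the scaling where capacities grow with the number of parties.

**Assumption 1.** For all $k$, $\theta\in[0,1]^d$ and $x\in X_k$, the quantities $|u_k(\theta)^\top x|$, $\|A_k(\theta)x\|_\infty$ and $\|B_k(\theta)x\|_\infty$ are at most $1$. The entries of $b_k(\theta)$ and of $c/K$ lie in $[1/4,1]$.

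**Definition 2 (Secret dimension).** A coordinate of the secret is *simple* if either

1. $B_k$ does not depend on it, or
2. only $B_k$ depends on it, with slope $\pm vw^\top$ for nonnegative vectors $v,w$.

Otherwise it is *compound*. The secret dimension is the number of simple coordinates plus twice the number of compound ones.

A single coefficient of any array is simple. So is a market indicator that moves all margins and all demand bounds together, and so is a factor that scales one nonnegative row or column of $B_k$. We write $D$ for the largest secret dimension among the parties.

A *protocol* is a finite sequence of public messages and public coin tosses, called the transcript $\Pi$. The transcript so far determines who speaks next. A message may depend on that transcript and on the speaker's secret and private coins. At the end, each party uses the same information to choose a plan that satisfies its own constraints. Plans are not published.

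**Definition 3 (Privacy, safety and loss).** A protocol is $(\epsilon,\delta)$-LDP if
$$\mathbb P_\theta[\Pi\in E]\le e^\epsilon\,\mathbb P_{\theta'}[\Pi\in E]+\delta$$
for all events $E$ and all secret profiles $\theta,\theta'$ that differ for one party. It is *$\beta$-safe* if, for every profile, the plans exceed some shared capacity with probability at most $\beta$. Let $W$ be the total utility if no capacity is exceeded, and $0$ otherwise. The *loss* of the protocol is $\sup_\theta(Z-\mathbb EW)/K$.

Throughout, Assumption 1 holds, $d\ge1$, $K\ge3$, $0<\epsilon\le1$ and $0<\beta\le1/\max\{K,m\}$. We put
$$\ell=\log(1/\beta),\qquad \kappa=\frac{\ell}{K\epsilon^2}.$$

### 2.1 Decomposition with Public Menus

At prices $\lambda\ge0$, the sub-problem of party $k$ is
$$g_k(\lambda;\theta)=\max\big\{(u_k(\theta)-A_k(\theta)^\top\lambda)^\top x:\ x\in X_k,\ B_k(\theta)x\le b_k(\theta)\big\}.\tag{2}$$
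The number of its optimal solutions, as $\theta$ varies, is not bounded in terms of $d$. Near-optimal solutions admit a much shorter description.

**Theorem 1 (Menus).** *For every $k$, every $\lambda\ge0$ and every integer $n\ge1$, there is a set $\mathcal M_k(\lambda)\subset X_k$ of at most $13^dn^D$ plans, including $0$, with the following property. For every $\theta\in[0,1]^d$, some plan in the convex hull of $\mathcal M_k(\lambda)$ is feasible for (2) and has value at least*
$$g_k(\lambda;\theta)-\frac{26d}{n^2}\,(1+\|\lambda\|_1).$$

All proofs are in Appendix A. A uniform grid of secrets gives only first-order accuracy, because the value of (2) has kinks. We instead place the grid on the secret plus a correction computed from a primal-dual solution, which puts more points near the kinks.

### 2.2 Locally Private Resource Allocation

Fix a public rule for choosing the menus. Let $S_k(\lambda)$ be the matrix with columns $A_k(v)x$, where $v\in\{0,1\}^d$ and $x\in\mathcal M_k(\lambda)$, padded with zeros to $N=26^dn^D$ columns. It is public, and its entries lie in $[-1,1]$. Since $A_k$ is affine, the consumption of any plan in the hull of the menu equals $S_k(\lambda)p$ for some probability vector $p$. Only $p$ has to be protected.

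**Algorithm 1.** Set
$$n=\lceil\kappa^{-1/(D+4)}\rceil,\quad \sigma=\frac{4\sqrt N}{\epsilon},\quad \eta=4\sqrt{N\kappa},\quad \nu=\frac{\eta}{\sigma^2},\quad \lambda^{(1)}_j=\frac{\nu}{m}.$$
If $\eta\ge1/32$, all parties use the zero plan. Otherwise, for $t=1,\dots,K$:

1. A party $k=k_t$ is drawn publicly and uniformly among those not yet called.
2. It solves (2) at $\lambda^{(t)}$, restricted to the convex hull of $\mathcal M_k(\lambda^{(t)})$. It keeps the solution $x_k$ and writes $s^{(t)}:=A_k(\theta_k)x_k=S_k(\lambda^{(t)})p$.
3. A uniform $\xi\in\{-1,1\}^N$ is drawn publicly. The party publishes a random sign $Y$ with mean $(\epsilon/3)\,p^\top\xi$.
4. Everyone computes $\tilde s^{(t)}=(3/\epsilon)\,Y S_k(\lambda^{(t)})\xi$ and
$$\lambda^{(t+1)}_j=\lambda^{(t)}_j\big(1+\nu(\tilde s^{(t)}_j-c_j/K)\big),\qquad j=1,\dots,m.\tag{3}$$

Finally, party $k$ uses the plan $(1-32\eta)x_k$.

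**Proposition 1.** *Algorithm 1 is $(\epsilon,0)$-LDP.*

### 2.3 Error Bounds

A finer menu lowers the approximation error, of order $n^{-2}$, but raises the safety margin, of order $\sqrt{n^D\kappa}$. Algorithm 1 balances the two.

**Theorem 2.** *Algorithm 1 is $\beta$-safe. Its loss is at most $C_D\,\kappa^{2/(D+4)}$, where $C_D$ depends only on $D$.*

No protocol does better, even if the parties speak many times.

**Theorem 3.** *Assign to each of the $d$ secret coordinates one of five roles: a single entry of $u$, of $A$, of $B$ or of $b$, or a compound coordinate. Let $D$ be the resulting secret dimension. There are $C'_D,\kappa_D>0$, depending only on $D$, such that the following holds whenever*
$$\kappa\le\kappa_D,\qquad m\ge3\kappa^{-D/(D+4)},\qquad\delta\le1/K.$$
*There is a template with these roles, common to all parties, on which every $\beta$-safe $(\epsilon,\delta)$-LDP protocol has loss at least $C'_D\,\kappa^{2/(D+4)}$.*

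**Remark.** At $m=\kappa^{-D/(D+4)}$ we have $\sqrt{m\kappa}=\kappa^{2/(D+4)}$. The two theorems therefore determine the loss throughout the range of $m$ in which Theorem 2 improves on the rate $\sqrt{m\kappa}$ by more than a constant. They also show that the exponent $D$ in Theorem 1 cannot be lowered, since shorter menus would give a protocol contradicting Theorem 3.

### 2.4 Comparison with a Trusted Aggregator

The dependence of the exponent on $D$ is caused by the absence of trust. The next statement is a routine consequence of private multiplicative weights, included for comparison.

**Proposition 2.** *Let $0<\delta\le1/3$. An aggregator who sees all secrets can publish an $(\epsilon,\delta)$-differentially private transcript from which the parties compute $\beta$-safe plans. The loss is at most $(\epsilon K)^{-1/2}$ times a polynomial in $d$, $\ell$ and $\log(1/\delta)$.*

The table gives the worst-case *total* loss, up to logarithmic factors, for fixed $\epsilon$, $m=K$ and $\beta=\delta=1/K$.

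| Secret of each party | No trusted aggregator | Trusted aggregator |
|---|---|---|
| One coefficient, in any array | $K^{3/5}$ | at most $K^{1/2}$ |
| Two coefficients, or one compound secret | $K^{2/3}$ | at most $K^{1/2}$ |
| Secret dimension $D$ | $K^{(D+2)/(D+4)}$ | at most $K^{1/2}$ |

## 3 A Production Planning Example

This section describes the instance behind Theorem 3, which we study analytically. Each party has many products, and its secret makes one of them slightly more profitable than the others. Products of similar profitability use very different resources.

### 3.1 Setup

We let the secrets range over $[1/2,1]^d$. An affine change of each coordinate turns this box into the unit cube and preserves the roles.

Let $n\ge2$ be a power of two. Put $n_i=n^2$ if coordinate $i$ is compound and $n_i=n$ otherwise. Define
$$G_i=\Big\{\tfrac12+\tfrac{r}{2n_i}:\ r=0,\dots,n_i-1\Big\},\qquad G=\prod_iG_i.$$
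In this section and in Appendix A.3, $N$ denotes $|G|=n^D$.

There is one product for each $a\in G$, made in quantity $z_a\ge0$, with $\sum_az_a\le1$. There are also variables $y_i\in[0,1]$ and $q_i=\sum_a(1-a_i)z_a$. These conditions belong to $X_k$. Write $R_i=\sum_a(2-a_i^2)z_a$. The utility is $\frac1{4d}\sum_if_i$, where $f_i$ depends on the role of coordinate $i$.

| Role | $f_i$ | Additional constraints |
|---|---|---|
| Entry of $u$ | $R_i-2\theta_iq_i$ | None |
| Entry of $B$ | $R_i+2y_i$ | $(y_i+\theta_iq_i)/2\le1/2$ |
| Entry of $A$ | $R_i+2y_i$ | The party uses $(y_i+\theta_iq_i)/2$ of a shared resource reserved for coordinate $i$ |
| Entry of $b$ | $R_i+2y_i$ | $y_i\le\theta_i$, and $y_i+q_i\le1$ as part of $X_k$ |
| Compound | $\sum_az_a+y_i$ | $\big(y_i+\sum_a\operatorname{sgn}(t-a_i)(\theta_i-a_i)z_a\big)/2\le1/2$ for each $t\in G_i$ |

Let $H_0\equiv1,H_1,\dots,H_{N-1}:G\to\{-1,1\}$ be the rows of a Hadamard matrix. For each $j\ge1$ there are two shared resources $(j,\pm)$, of which one unit of product $a$ uses $(1\pm H_j(a))/2$.

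Every capacity is $K/2$. At most $2N+d\le3N$ resources are used, and any others are left idle. Assumption 1 holds because $|f_i|\le4$ and each constraint row and consumption above has absolute value at most $1$.

### 3.2 Results

Draw the secrets independently and uniformly from $G$. For the plan of party $k$, define its idle and mismatched production by
$$I_k=1-\sum_az_{k,a},\qquad O_k=\sum_{a\ne\theta_k}z_{k,a}.$$
Put $\Delta=1/(4dn^2)$. Idle production is expensive, while a mismatch costs at least a multiple of $\Delta$.

**Lemma 1.** *Every $\beta$-safe protocol has loss at least*
$$\frac1{4K}\,\mathbb E\sum_k(I_k+\Delta O_k)-\sqrt{\frac{2\log(2N)}K}-\frac\beta4.$$

A private protocol cannot avoid both. If the parties mostly make their best products, then a small shift in the distribution of the secrets overloads a resource, and the transcript cannot rule out every such shift.

**Lemma 2.** *Suppose that $2^{15}\le N\le1/\kappa$ and $\delta\le1/K$, and put $\tau=\sqrt{N\kappa}/13$. Every $\beta$-safe $(\epsilon,\delta)$-LDP protocol satisfies*
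$$\mathbb E\sum_k(I_k+\Delta O_k)\ge\frac K{120}\min\{\tau,\Delta\}.$$

Theorem 3 follows by choosing $n$ so that $\tau$ and $\Delta$ have the same order.

## 4 Conclusion

We have determined, up to a factor depending on the secret dimension, the cost of local privacy when linear programs are public apart from a few numbers. The array in which a secret coefficient lies does not affect the rate. A secret that moves the private constraint matrix in a general way can cost as much as two coefficients. A single secret coefficient already separates local privacy from a trusted aggregator by a power of $K$.

Our constants are large, and the results describe large consortia whose capacities are proportional to their size. We have not classified individual compound secrets, and slopes of small rank may give intermediate exponents. We have also bounded only the size of the menus. Our construction uses a fixed point theorem, and we do not know an efficient method for simple coordinates of the second kind.

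## Appendix A: Omitted Proofs

### A.1 Proof of the Menu Theorem

**Proof of Theorem 1.** Drop the index $k$ and put $h=1/n$. Let
$$r(\theta)=\frac{u(\theta)-A(\theta)^\top\lambda}{1+\|\lambda\|_1},$$
so that $|r(\theta)^\top x|\le1$ on $X$. On the compact convex set $\Xi=X\times\{\mu\ge0:\|\mu\|_1\le4\}$, define
$$L(x,\mu;\theta)=r(\theta)^\top x+\mu^\top\big(b(\theta)-B(\theta)x\big).$$
In this proof, $r_i,b_i,B_i$ denote the slopes in $\theta_i$. The slope of $L$ is
$$\Phi_i(x,\mu)=r_i^\top x+b_i^\top\mu-\mu^\top B_ix.$$
By Assumption 1, these three terms are bounded in absolute value by $2$, $3$ and $8$. For $\chi=(x,\mu)$ and $\chi'=(x',\mu')$ in $\Xi$, put
$$\Psi_i(\chi,\chi')=\Phi_i(x',\mu)-\Phi_i(x,\mu'),\qquad\text{so that } |\Psi_i|\le26.$$

*Step 1: factorization.* For each simple coordinate we give continuous functions $\omega_i:\Xi\to(0,7]$ and $\phi_i:\Xi\to[-5,5]$ with
$$\big|\Psi_i(\chi,\chi')-\omega_i(\chi)\omega_i(\chi')\big(\phi_i(\chi')-\phi_i(\chi)\big)\big|\le4h^2.\tag{4}$$
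For the first kind, take $\omega_i=1$ and $\phi_i=r_i^\top x-b_i^\top\mu$. The left side of (4) is then zero.

For the second kind, we may assume that $B_i=vw^\top$ with $\|v\|_\infty=1$, after replacing $\theta_i$ by $1-\theta_i$ if necessary. Then $w^\top x\in[0,2]$, $v^\top\mu\in[0,4]$ and
$$\Psi_i=(w^\top x)(v^\top\mu')-(w^\top x')(v^\top\mu).$$
Take $\omega_i=w^\top x+v^\top\mu+h^2$ and $\phi_i=v^\top\mu/\omega_i$. The left side of (4) equals $h^2|v^\top(\mu'-\mu)|\le4h^2$.

For a compound coordinate, set $\omega_i=1$ and $\phi_i=0$. We do not use (4) for it.

*Step 2: the menu.* Consider the grid in $[-5,6]^d$ with spacing $h$ in the simple coordinates and $h^2$ in the compound ones. It has at most $12^dn^D$ points. For a grid point $\zeta$, let $\vartheta(\chi)=\operatorname{clip}(\zeta-\phi(\chi))$, where clip is the projection onto $[0,1]^d$. By Brouwer's theorem, the continuous map
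$$\chi\mapsto\operatorname{proj}_\Xi\Big(\chi+\big(\nabla_xL,-\nabla_\mu L\big)\big(\chi;\vartheta(\chi)\big)\Big)$$
has a fixed point $\chi^\zeta=(x^\zeta,\mu^\zeta)$. The gradients here are taken with the secret held fixed.

Put $\theta^\zeta=\vartheta(\chi^\zeta)$, $\phi^\zeta=\phi(\chi^\zeta)$ and $\omega^\zeta=\omega(\chi^\zeta)$. Since $L$ is affine in each of $x$ and $\mu$, the fixed point is a saddle point:
$$L(x,\mu^\zeta;\theta^\zeta)\le L(x^\zeta,\mu;\theta^\zeta)\qquad\text{for all }(x,\mu)\in\Xi.\tag{5}$$
The menu consists of $0$ and all the $x^\zeta$.

Let $\zeta,\zeta'$ be corners of one grid cell, let $i$ be simple, and put $e=\theta_i^\zeta-\theta_i^{\zeta'}$. Clipping is nondecreasing and $1$-Lipschitz, so $e^2\le e\big((\zeta_i-\zeta_i')-(\phi_i^\zeta-\phi_i^{\zeta'})\big)$. Hence
$$(\theta_i^\zeta-\theta_i^{\zeta'})(\phi_i^\zeta-\phi_i^{\zeta'})\le|e|h-e^2\le h^2/4.\tag{6}$$

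*Step 3: the mixture.* For $t\in[-5,6]^d$, let $\pi_\zeta(t)$ be the multilinear interpolation weights. They are continuous in $t$ and form a probability vector on the corners of a cell containing $t$. Define
$$\Theta_i(t)=\frac{\sum_\zeta\pi_\zeta(t)\,\omega_i^\zeta\,\theta_i^\zeta}{\sum_\zeta\pi_\zeta(t)\,\omega_i^\zeta}.$$
Since $|\phi_i|\le5$, we have $\Theta_i=0$ on the face $t_i=-5$ and $\Theta_i=1$ on the face $t_i=6$. By the Poincaré–Miranda theorem, the continuous map $\Theta$ takes every value in $[0,1]^d$.

Given $\theta$, fix $t$ with $\Theta(t)=\theta$. Write $\pi_\zeta=\pi_\zeta(t)$ and $(\bar x,\bar\mu)=\sum_\zeta\pi_\zeta\chi^\zeta$. For any $\chi=(x,\mu)\in\Xi$, inequality (5) gives
$$L(x,\bar\mu;\theta)-L(\bar x,\mu;\theta)\le\sum_{i=1}^d\sum_\zeta\pi_\zeta\,(\theta_i^\zeta-\theta_i)\,\Psi_i(\chi,\chi^\zeta).\tag{7}$$
A compound coordinate contributes at most $26h^2$, since $|\theta_i^\zeta-\theta_i|\le h^2$ whenever $\pi_\zeta>0$.

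For a simple coordinate, put $\Omega=\sum_\zeta\pi_\zeta\omega_i^\zeta$ and $\tilde\pi_\zeta=\pi_\zeta\omega_i^\zeta/\Omega$. The mean of $\theta_i^\zeta$ under $\tilde\pi$ is $\theta_i$. Therefore, by (6),
$$\sum_\zeta\tilde\pi_\zeta(\theta_i^\zeta-\theta_i)\big(\phi_i^\zeta-\phi_i(\chi)\big)=\frac12\sum_{\zeta,\zeta'}\tilde\pi_\zeta\tilde\pi_{\zeta'}(\theta_i^\zeta-\theta_i^{\zeta'})(\phi_i^\zeta-\phi_i^{\zeta'})\le\frac{h^2}8.$$
By (4), this coordinate contributes at most $49h^2/8+4h^2$. The right side of (7) is thus at most $\gamma:=26dh^2$.

*Step 4: feasibility.* Let $V=\|(B(\theta)\bar x-b(\theta))_+\|_\infty$. In (7), take $x$ to be an optimal solution $x^*$ of (2), and take $\mu$ to minimize $L(\bar x,\cdot\,;\theta)$. This yields
$$r(\theta)^\top\bar x-4V\ge r(\theta)^\top x^*-\gamma.$$
The plan $\bar x/(1+4V)$ lies in the hull of the menu. It is feasible because the entries of $b(\theta)$ are at least $1/4$. Its value under $r(\theta)$ is at least $r(\theta)^\top\bar x-4V$, because $r(\theta)^\top\bar x\le1$. Multiplying by $1+\|\lambda\|_1$ completes the proof. ∎

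### A.2 Privacy and Loss of Algorithm 1

**Proof of Proposition 1.** In the probability of a transcript, the only factor that involves $\theta_k$ is the conditional probability of party $k$'s sign. It lies between $(1-\epsilon/3)/2$ and $(1+\epsilon/3)/2$. The ratio of these bounds is at most $1+\epsilon\le e^\epsilon$. ∎

**Proof of Theorem 2.** If $\eta\ge1/32$, the algorithm is safe and its loss is at most $1\le32\eta$. Assume now that $\eta<1/32$. Note that $\nu\sigma^2=\eta$ and $K\nu\eta=\ell$.

Write $e^{(t)}=s^{(t)}-c/K$ and $\tilde e^{(t)}=\tilde s^{(t)}-c/K$. Let $\mathbb E_t$ denote expectation given everything up to step 2 of iteration $t$. Since $\mathbb E[\xi\xi^\top]$ is the identity matrix,
$$\mathbb E_t\tilde e^{(t)}=e^{(t)},\qquad\mathbb E_t(\tilde e_j^{(t)})^2\le\Big(\frac{3\sqrt N}\epsilon+1\Big)^2\le\sigma^2,\qquad\nu|\tilde e_j^{(t)}|\le\frac{4N\nu}\epsilon\le\frac\eta4.$$
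In particular, the prices remain positive.

*Prices.* Let $P_t=\|\lambda^{(t)}\|_1$, so that $P_{t+1}=P_t+\nu\lambda^{(t)\top}\tilde e^{(t)}$. The zero plan is on the menu, so $\lambda^{(t)\top}s^{(t)}$ is at most the utility of the chosen plan, which is at most $1$. Hence $\lambda^{(t)\top}e^{(t)}\le1-P_t/4$. Minkowski's inequality gives $\mathbb E_t(\lambda^{(t)\top}\tilde e^{(t)})^2\le\sigma^2P_t^2$. Therefore
$$\mathbb E_tP_{t+1}^2\le P_t^2+2\nu P_t(1-P_t/4)+\nu\eta P_t^2\le(1-\nu/8)P_t^2+8\nu,$$
where we used $\eta\le1/4$ and $2P_t\le P_t^2/8+8$. As $P_1=\nu\le1$, induction gives
$$\mathbb EP_t^2\le64\qquad\text{for all }t.\tag{8}$$

*Safety.* For $|a|\le1/2$ we have $(1+a)^{-1}\le1-a+2a^2$. Thus
$$\mathbb E_t\big[\lambda_j^{(t)}/\lambda_j^{(t+1)}\big]\le\exp(-\nu e_j^{(t)}+2\nu\eta).$$
Iterating shows that
$$\exp\Big(\nu\sum_te_j^{(t)}-2\ell\Big)\,\frac{\lambda_j^{(1)}}{\lambda_j^{(K+1)}}$$
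has mean at most $1$. With probability at least $1-\beta/2$, it is at most $2m/\beta$ for every $j$.

By (8), we also have $P_{K+1}\le16/\beta$ with probability at least $1-\beta/2$. Since $1/\nu=K\eta/\ell\le K/32$, this implies $\lambda_j^{(K+1)}/\lambda_j^{(1)}\le mK/\beta$. When both events occur,
$$\nu\sum_te_j^{(t)}\le2\ell+\log(2m^2K/\beta^2)\le8\ell.$$
The load on resource $j$ before scaling is then at most $c_j+8K\eta\le(1+32\eta)c_j$. After scaling by $1-32\eta$, it is at most $c_j$. Scaling preserves each party's own constraints, because $0$ satisfies them.

*Utility.* Let $v_k^*$ and $s_k^*$ be the utilities and consumptions in an optimal solution of (1). Let $v^{(t)}$ be the utility of the plan chosen at iteration $t$. With $\gamma=26d/n^2$, Theorem 1 gives
$$v^{(t)}\ge v_{k_t}^*+\lambda^{(t)\top}e^{(t)}-\lambda^{(t)\top}(s_{k_t}^*-c/K)-\gamma(1+P_t).\tag{9}$$
We sum over $t$ and take expectations. The first terms sum to $Z$. The second terms have expected sum $(\mathbb EP_{K+1}-\nu)/\nu\ge-1$.

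For the third term, condition on the history before $k_t$ is drawn. The mean of $s_{k_t}^*$ is then the average over the $r=K-t+1$ remaining parties. Let $T_t\ge0$ be the largest excess of a component of this average over $c_j/K$.

Unconditionally, the remaining parties form a uniform $r$-subset, and $\sum_ks_k^*\le c$. Hoeffding's inequality for sampling without replacement gives $\mathbb P[T_t>a]\le me^{-ra^2/2}$. Hence $\mathbb ET_t^2\le2(1+\log m)/r\le4\ell/r$. By (8) and the Cauchy–Schwarz inequality, the expectation of $\lambda^{(t)\top}(s_{k_t}^*-c/K)$ is at most $\mathbb E[P_tT_t]\le16\sqrt{\ell/r}$. Thus (9) yields
$$\mathbb E\sum_tv^{(t)}\ge Z-1-32\sqrt{K\ell}-9\gamma K.$$
Scaling costs at most $32\eta K$, and overflow costs at most $\beta K$ in expectation. Whether or not $\eta<1/32$, the loss is therefore at most
$$9\gamma+32\eta+32\sqrt\kappa+2/K.$$
For $\kappa\le1$, our choice of $n$ makes each term $O(\kappa^{2/(D+4)})$, with constants depending only on $D$. For $\kappa>1$, the algorithm uses the zero plan and its loss is at most $1$. ∎

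### A.3 Proofs of the Lower Bound

**Proof of Lemma 1.** For a party with secret $\theta\in G$, expanding the squares gives
$$R_i-2\theta_iq_i=\sum_az_a\big(1+(1-\theta_i)^2-(\theta_i-a_i)^2\big).\tag{10}$$
We bound $f_i$ in each role.

- For an entry of $u$, it equals (10).
- For an entry of $B$, it is at most (10) plus $2$.
- For an entry of $A$, the same bound holds after summing over the parties, provided that the capacities are respected.
- For an entry of $b$, a convex combination of the two constraints gives $y_i\le\theta_i(1-q_i)+(1-\theta_i)\theta_i$. So $f_i$ is at most (10) plus $2\theta_i(2-\theta_i)$.
- For a compound coordinate, the row $t=\theta_i$ gives $f_i\le1+\sum_az_a(1-|\theta_i-a_i|)$.

All these bounds are attained by the *matched plan*, which has $z_\theta=1$. It takes $y_i=1-\theta_iq_i$ for entries of $A$ and $B$, $y_i=\theta_i$ for entries of $b$, and $y_i=1$ otherwise. Let $U(\theta)\in[0,1]$ be its utility.

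In each bound, the coefficient of $z_\theta$ is at least $1$ and is the largest. The coefficient of $z_a$ is smaller by at least $1/(4n^2)$ when $a_i\ne\theta_i$. Hence, if no capacity is exceeded,
$$\sum_kU(\theta_k)-W\ge\frac14\sum_k(I_k+\Delta O_k).$$
In the case of overflow, the left side is nonnegative and the right side is at most $K/4$.

Let $T=\max_{j\ge1}|\sum_kH_j(\theta_k)|$. The matched plans put a load of at most $(K+T)/2$ on each resource. Scaling them by $1-T/K$ makes them feasible, so $Z\ge\sum_kU(\theta_k)-T$. The maximal inequality for sums of independent signs gives $\mathbb ET\le\sqrt{2K\log(2N)}$. Taking expectations proves the lemma. ∎

**Proof of Lemma 2.** The hypotheses give $N\le K\epsilon^2$, and so $K\ge2^{15}$ and $N\delta\le\epsilon^2$. They also give $\tau\le1/13$ and $\tau^2K\ge N/169\ge18$.

Given $\Pi$, the pairs consisting of a party's secret and its private coins are independent across parties. This follows by induction on the messages, since conditioning independent variables on a function of one of them preserves independence. The pairs $(\theta_k,x_k)$ are therefore conditionally independent too. A bar denotes conditional expectation given $\Pi$.

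*Step 1: a poorly observed pair of resources.* Put $h_{ka}=N\,\mathbb P[\theta_k=a\mid\Pi]\in[0,N]$. This is the density of the law of $\Pi$ given $\theta_k=a$ with respect to its unconditional law. Privacy implies
$$\mathbb E(h_{ka}-e^\epsilon)_+\le\delta,\qquad\mathbb E(e^{-\epsilon}-h_{ka})_+\le\delta.$$
The function $(h-1)^2$ is $2N$-Lipschitz on $[0,N]$. Thus
$$\mathbb E(h_{ka}-1)^2\le(e^\epsilon-1)^2+4N\delta\le7\epsilon^2.$$
By Parseval's identity,
$$\sum_{j\ge1}\mathbb E[H_j(\theta_k)\mid\Pi]^2=\frac1N\sum_a(h_{ka}-1)^2.$$
We can therefore fix $H=H_j$, with $j\ge1$, such that the variables $p_k=\mathbb E[H(\theta_k)\mid\Pi]$ satisfy
$$\mathbb E\Big(\sum_kp_k\Big)^2=\sum_k\mathbb Ep_k^2\le\frac{14K\epsilon^2}N\le\frac{\ell}{12\tau^2}.\tag{11}$$
The equality holds because conditional independence gives $\mathbb E[p_kp_{k'}]=\mathbb E[H(\theta_k)H(\theta_{k'})]=0$ for $k\ne k'$.

*Step 2: shifted distributions.* Under $\mathbb P^\pm$, draw the secrets independently with probabilities $(1\pm\tau H(a))/N$. This multiplies the joint law of all variables by $\prod_k(1\pm\tau H(\theta_k))$. By conditional independence, the transcript has density
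$$\prod_k(1\pm\tau p_k)\ge e^{-J},\qquad J=\tau\Big|\sum_kp_k\Big|+\tau^2\sum_kp_k^2,$$
with respect to its law under $\mathbb P$. By (11), $\mathbb EJ\le\sqrt{\ell/12}+\ell/12\le1/2+\ell/8$. Markov's inequality gives
$$\mathbb P[J\le2+\ell/2]\ge3/4.\tag{12}$$

*Step 3: loads after the shift.* Put $F_k=I_k+O_k$, $T_k=\sum_aH(a)z_{k,a}$ and $V_k^\pm=\pm T_k-I_k\in[-1,1]$. Resource $(j,\pm)$ overflows exactly when $\sum_kV_k^\pm>0$. Since $z_{k,\theta_k}=1-F_k$, we have $\pm H(\theta_k)V_k^\pm\ge1-2F_k$. Bayes' rule gives
$$
\mathbb E^\pm[V_k^\pm\mid\Pi]=\bar V_k^\pm+\tau\,\frac{\mathbb E[\pm H(\theta_k)V_k^\pm\mid\Pi]\mp p_k\bar V_k^\pm}{1\pm\tau p_k}
\ge\bar V_k^\pm+\tau\Big(\frac23-4\bar F_k-2|p_k|\Big).
$$
Here the numerator is at least $1-2\bar F_k-|p_k|$, and the denominator lies in $[1/2,3/2]$. Summing over $k$,
$$\mathbb E^\pm\Big[\sum_kV_k^\pm\Bigm|\Pi\Big]\ge\pm\sum_k\bar T_k+\tau\Big(\frac{2K}3-Q\Big),\qquad Q=\sum_k\Big(\frac{\bar I_k}\tau+4\bar F_k+2|p_k|\Big).\tag{13}$$

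*Step 4: contradiction.* Suppose that the conclusion of the lemma fails. Since $I_k+\Delta O_k\ge\max\{I_k,\Delta F_k\}$,
$$\mathbb E\sum_k\Big(\frac{I_k}\tau+4F_k\Big)\le\frac5{\min\{\tau,\Delta\}}\,\mathbb E\sum_k(I_k+\Delta O_k)<\frac K{24}.$$
By (11) and $N\ge2^{15}$, we also have $2\sum_k\mathbb E|p_k|\le2K\sqrt{14/N}\le K/24$. Thus $\mathbb EQ\le K/12$, and $Q\le K/3$ with probability at least $3/4$.

Combining this with (12), for one of the two signs the transcript event
$$E=\Big\{J\le2+\ell/2,\quad Q\le K/3,\quad\pm\sum_k\bar T_k\ge0\Big\}$$
has $\mathbb P[E]\ge1/4$. For this sign, Step 2 gives $\mathbb P^\pm[E]\ge e^{-2}\sqrt\beta/4$.

Under $\mathbb P^\pm$ and given a transcript in $E$, the sum $\sum_kV_k^\pm$ has mean at least $\tau K/3$, by (13). Its variance is at most $K$, by conditional independence. By Chebyshev's inequality, it is positive with probability at least $1-9/(\tau^2K)\ge1/2$.

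Safety holds for every profile, and hence under $\mathbb P^\pm$. It forces $\beta\ge e^{-2}\sqrt\beta/8$, that is, $\beta\ge1/(64e^4)$. This contradicts $\beta\le1/K\le2^{-15}$. ∎

**Proof of Theorem 3.** Let $n$ be the largest power of two not exceeding $\kappa^{-1/(D+4)}$. For small $\kappa$ we have $n\ge2$, $2^{15}\le N\le1/\kappa$ and $3N\le m$. Moreover,
$$\tau\ge\frac{2^{-D/2}}{13}\,\kappa^{2/(D+4)},\qquad\Delta\ge\frac1{4D}\,\kappa^{2/(D+4)}.$$
Since $\log(2N)\le2\ell$ and $\beta\le\kappa$, Lemmas 1 and 2 show that the loss is at least
$$\frac{\min\{\tau,\Delta\}}{480}-3\sqrt\kappa.$$
As $2/(D+4)<1/2$, the last term is at most half of the first once $\kappa$ is small enough in terms of $D$. ∎

### A.4 Proof for the Trusted Aggregator

We use the scalar case of the online query theorem of Ghazi et al. (2024). Suppose that each of $K$ records has a public part and a sensitive part with $R$ possible values. For $\epsilon\le1$ and $\beta,\delta\le1/3$, there is an $(\epsilon,\delta)$-differentially private mechanism that answers $Q$ adaptively chosen averages of $[-1,1]$-valued functions of the records. With probability at least $1-\beta$, all its errors are at most
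$$\alpha=(\epsilon K)^{-1/2}\operatorname{polylog}(R,Q,K,1/\epsilon,1/\delta,1/\beta).$$

**Proof of Proposition 2.** Take $R=(K+1)^d$ and $Q=mK$. We may assume that $\epsilon\ge1/K$ and $\alpha\le1/8$, since otherwise the zero plan suffices.

Round every secret to the grid of spacing $1/K$. This changes each party's utility and consumptions by at most $2d/K$, and the entries of $B_kx-b_k$ by at most $3d/K$. Dividing all plans by $1+12d/K$ turns a feasible solution of either problem into one of the other, at a total cost of $O(d)$. It is thus enough to treat the rounded problem.

Run (3) for $K$ iterations with $\nu=1/(4\sqrt K)$ and $\lambda_j^{(1)}=\nu/m$. Now let $s^{(t)}$ be the average consumption when all parties solve (2) exactly at $\lambda^{(t)}$, with a fixed rule for ties. Let $\tilde s^{(t)}$ be the mechanism's published estimate, clipped to $[-1,1]^m$. Define $\tilde e^{(t)}$ and $P_t$ as in Appendix A.2. Each party can compute its own $K$ solutions, and it averages them.

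Suppose that all errors are at most $\alpha$. Then $P_{t+1}\le P_t+\nu(1-P_t/8)$, so $P_t\le8$. Taking logarithms in (3) gives
$$\nu\sum_t\tilde e_j^{(t)}\le\log(8m/\nu)+4\nu^2K.$$
The load of the averaged plans is therefore $\sum_ts_j^{(t)}\le c_j+\alpha K+O(\ell\sqrt K)$. By weak duality, their total utility is at least
$$Z+\sum_t\lambda^{(t)\top}\tilde e^{(t)}-8\alpha K\ge Z-1-8\alpha K.$$
Scaling the plans by a nonnegative public factor $1-O(\alpha+\ell/\sqrt K)$ restores the capacities. The loss is $O(\alpha+\ell/\sqrt K+d/K)$. ∎

## References

Acharya, J., Canonne, C. L., and Tyagi, H. (2020). Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Transactions on Information Theory*.

Agrawal, S. and Devanur, N. R. (2015). Fast algorithms for online stochastic convex programming. *SODA*.

Bassily, R. and Smith, A. (2015). Local, private, efficient protocols for succinct histograms. *STOC*.

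Bronshtein, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*.

Chen, D. and Chua, G. A. (2024). Noisy dual mirror descent: A near optimal algorithm for jointly-DP convex resource allocation. *NeurIPS*.

Chua, L., Ghazi, B., Kumar, R., Manurangsi, P., Sun, Z., and Zhang, C. (2026). Convex optimization with local label differential privacy: Tight bounds in all privacy regimes. arXiv:2605.10200.

Duchi, J. C., Jordan, M. I., and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*.

Filippi, C. (2004). An algorithm for approximate multiparametric linear programming. *Journal of Optimization Theory and Applications*.

Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Meka, R., and Zhang, C. (2024). On convex optimization with semi-sensitive features. *COLT*. arXiv:2406.19040.

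Giesen, J., Müller, J., Laue, S., and Swiercy, S. (2012). Approximating concavely parameterized optimization problems. *NIPS*.

Hardt, M. and Rothblum, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.

Helfrich, S., Herzel, A., Ruzika, S., and Thielen, C. (2022). An approximation algorithm for a general class of multi-parametric optimization problems. *Journal of Combinatorial Optimization*.

Hsu, J., Huang, Z., Roth, A., and Wu, Z. S. (2016). Jointly private convex programming. *SODA*.

Hsu, J., Roth, A., Roughgarden, T., and Ullman, J. (2014). Privately solving linear programs. *ICALP*.

Huang, Z. and Zhu, X. (2018). Near optimal jointly private packing algorithms via dual multiplicative weight update. *SODA*. arXiv:1905.00812.

Joseph, M., Mao, J., Neel, S., and Roth, A. (2019). The role of interactivity in local differential privacy. *FOCS*.

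Karaca, U., Aydın, N., Yıldırım, S., and Birbil, Ş. İ. (2021). Differentially private linear optimization for multi-party resource sharing. arXiv:2110.10498.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*.

Yang, J., Zhou, X., Mushsharat, M., and Ren, S. (2026). Online allocation with differential privacy. arXiv:2611.17554.
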